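# A Forward Proof of the Stability of Average Emphatic TD

Claude

*Autonomous unpublished manuscript*

## Abstract

Average emphatic temporal-difference learning (AETD) reweights off-policy updates to make them stable in the average-reward setting. The main theorem about it, due to He, Wan, and Mahmood (2022), says that its expected update has the same matrix as on-policy differential TD. Their proof conditions backward in time, derives a fixed-point equation for a limit assumed to exist, and normalizes the solution. This paper replaces these steps with one forward identity: weighting by the trace amounts to switching to the target policy at a uniformly random time. The expected update is therefore a time average along the target chain, which gives the existence and the value of the limit together. The result holds for all irreducible chains and all initial distributions.

## 1 Introduction

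Off-policy TD learning with function approximation can be unstable because states are updated with the frequencies of the behavior policy. One remedy is to reweight the updates. Precup, Sutton, and Dasgupta (2001) used the product of all past importance sampling ratios. Emphatic TD (Sutton, Mahmood, & White, 2016) and its generalization (Hallak et al., 2016) use a geometrically weighted sum of such products. For the average-reward setting, He, Wan, and Mahmood (2022) proposed a uniform average. Their main result, Proposition 2 in their paper and in this one, is that the resulting algorithm has the on-policy matrix and is therefore stable.

The existing analyses identify a limit without showing that it exists. He et al. (2022) adapt the backward calculation of Sutton et al. (2016), which takes the limit of the expected trace as given. He, Che, Wan, and Mahmood (2023) treat a larger family of traces, and their Lemma A.1 has the existence of this limit as a hypothesis. In the discounted setting, Hallak and Mannor (2017) take expectations of individual products of ratios, and S. Zhang and Whiteson (2022) express the expected truncated trace as a finite sum of powers of the target transition matrix. The latter formula is the closest precedent for our argument.

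This paper makes two contributions. Firstly, we prove the main result by computing the expected trace at a finite time. The computation is a single identity, Equation (5), whose right side is an ordinary time average. The reading of the trace as an average over excursions is due to He et al. (2022), and the tools are classical. Our contribution is to use that reading as the proof. Secondly, we reduce the other proposition of He et al. (2022) to one elementary inequality.

## 2 Background

### Problem formulation

We consider a finite Markov decision process with a target policy $\pi$ and a behavior policy $\mu$. Both policies induce irreducible chains, so their stationary distributions $d_\pi$ and $d_\mu$ are unique and positive. The target chain has transition matrix $P_\pi$. As importance sampling requires, $\mu(a|s)>0$ whenever $\pi(a|s)>0$, and we write $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$. The agent follows $\mu$ from an arbitrary initial distribution, and $p_t$ denotes the distribution of $S_t$.

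The feature matrix $\Phi$ has rows $\phi(s)^\top$, and $\phi_t\doteq\phi(S_t)$. We write $e$ for the all-ones vector, $D_w\doteq\operatorname{diag}(w)$, $D_\pi\doteq D_{d_\pi}$, and $D_\mu\doteq D_{d_\mu}$. For stability we use the standard feature condition: the columns of $\Phi$ are independent and their span excludes $e$. Equivalently,

$$\Phi\theta\text{ is constant only if }\theta=0. \tag{1}$$

### Differential TD with reweighted updates

Differential TD (Wan, Naik, & Sutton, 2021) maintains a reward-rate estimate $\bar R_t$ and a weight vector $\theta_t$. Let $u_t\doteq[\bar R_t,\theta_t^\top]^\top$. With step-size parameters $\alpha,\eta>0$ and a weight $F_t$ determined by the history up to $S_t$, the update is

$$u_{t+1}=u_t+\alpha\rho_tF_t(\boldsymbol b_t-\boldsymbol A_tu_t),\qquad 
\boldsymbol b_t\doteq R_{t+1}\begin{bmatrix}\eta\\ \phi_t\end{bmatrix},\qquad
\boldsymbol A_t\doteq\begin{bmatrix}\eta\\ \phi_t\end{bmatrix}\begin{bmatrix}1&(\phi_t-\phi_{t+1})^\top\end{bmatrix}.$$

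For a weighting $w$ of the states, define

$$\boldsymbol A(w)\doteq\sum_sw(s)\,\mathbb E_\pi[\boldsymbol A_t\mid S_t=s]
=\begin{bmatrix}\eta\,w^\top e&\eta\,w^\top(I-P_\pi)\Phi\\ \Phi^\top w&\Phi^\top D_w(I-P_\pi)\Phi\end{bmatrix}. \tag{2}$$

The ratio $\rho_t$ corrects the action at time $t$. Hence the expected matrix at that time is

$$\mathbb E_\mu[\rho_tF_t\boldsymbol A_t]=\boldsymbol A(m_t),\qquad m_t(s)\doteq\mathbb E_\mu\big[F_t\mathbf 1\{S_t=s\}\big].$$

Following He et al. (2022), the matrix of the algorithm's expected update is $\boldsymbol A(f)$, where

$$f(s)\doteq d_\mu(s)\lim_{t\to\infty}\mathbb E_\mu[F_t\mid S_t=s]=d_\mu(s)\lim_{t\to\infty}\frac{m_t(s)}{p_t(s)}.$$

The limit runs over the times at which $p_t(s)>0$. The algorithm is called *stable* if all eigenvalues of this matrix have positive real parts. He et al. print the first row of (2) as $[\eta,\;w^\top(I-P_\pi)\Phi]$. The two versions coincide at $w=d_\pi$, so the difference does not affect the main result.

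## 3 Stability of average-reward TD algorithms

### On-policy differential TD

We first recall why the on-policy matrix is stable (Tsitsiklis & Van Roy, 1999). Since $d_\pi^\top(I-P_\pi)=0$,

$$\boldsymbol A(d_\pi)=\begin{bmatrix}\eta&0^\top\\ \Phi^\top d_\pi&K\end{bmatrix},\qquad K\doteq\Phi^\top D_\pi(I-P_\pi)\Phi .$$

Its eigenvalues are $\eta$ and those of $K$. Let $v=\Phi\theta$ with $\theta\ne0$, draw $S\sim d_\pi$, and let $S'$ be its successor under $\pi$. Because $S$ and $S'$ have the same distribution,

$$\theta^\top K\theta=\mathbb E\big[v(S)\,(v(S)-v(S'))\big]=\tfrac12\,\mathbb E\big[(v(S)-v(S'))^2\big]>0. \tag{3}$$

The inequality is strict because $v$ is nonconstant by (1), so it changes along some transition of the irreducible chain. If $x+iy$ is a unit eigenvector of $K$, the real part of its eigenvalue is $x^\top Kx+y^\top Ky>0$. Thus $\boldsymbol A(d_\pi)$ is stable.

### Off-policy differential TD

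Without reweighting, stability can fail. He et al. (2022) give a sufficient condition for positive definiteness of the matrix

$$\boldsymbol A^{\rm diff}\doteq\begin{bmatrix}\eta&d_\mu^\top(I-P_\pi)\Phi\\ \Phi^\top d_\mu&\Phi^\top D_\mu(I-P_\pi)\Phi\end{bmatrix}.$$

The main result does not depend on this condition. Appendix A gives a short proof of it and discusses the difference between $\boldsymbol A^{\rm diff}$ and $\boldsymbol A(d_\mu)$.

**Proposition 1.** *Suppose $\Delta\doteq\min_{\|\theta\|_2=1}\theta^\top\Phi^\top D_\mu(I-P_\pi)\Phi\theta>0$. Then $u^\top\boldsymbol A^{\rm diff}u\ge\frac\Delta2\|u\|_2^2$ for all $u$ once $\eta$ is large enough.*

## 4 Average-reward emphatic TD learning

### The expected update as a time average

Differential AETD uses the weight

$$F_t=\frac{t-1}{t}\rho_{t-1}F_{t-1}+\frac1t\quad(t\ge1),\qquad F_0=1. \tag{4}$$

This is the indexing used in the derivation of He et al. (2022). Their displayed update is the same trace started one step later, which does not affect the result because our initial distribution is arbitrary. We denote the matrix $\boldsymbol A(f)$ for this trace by $\boldsymbol A^{\rm ae}$.

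Multiplying (4) by $t$ and unrolling gives $tF_t=\sum_{k=1}^t\rho_k\cdots\rho_{t-1}$, where the product for $k=t$ is empty. In the probability of any path, each ratio replaces a factor $\mu(a|s)$ by $\pi(a|s)$. The $k$th product therefore switches the agent from $\mu$ to $\pi$ at time $k$, and

$$\boxed{\;m_t^\top=\frac1t\sum_{k=1}^tp_k^\top P_\pi^{\,t-k}.\;} \tag{5}$$

If the agent starts from $d_\mu$, then every $p_k$ equals $d_\mu$, and (5) is exactly the time average of the target chain:

$$q_t^\top\doteq\frac1t\sum_{j=0}^{t-1}d_\mu^\top P_\pi^{\,j}\;\longrightarrow\;d_\pi^\top. \tag{6}$$

This classical limit has a one-line proof, the Krylov–Bogolyubov argument. Telescoping gives $q_t^\top(I-P_\pi)=d_\mu^\top(I-P_\pi^t)/t\to0$, so every limit point of the probability vectors $q_t$ is stationary and equals $d_\pi$.

Any other start with $p_k\to d_\mu$ gives the same limit. A stochastic matrix does not increase the $\ell_1$ norm of a row vector, so

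$$\|m_t-q_t\|_1\le\frac1t\sum_{k=1}^t\|p_k-d_\mu\|_1\longrightarrow0. \tag{7}$$

Hence $m_t\to d_\pi$ and $f=d_\pi$, and stability follows from (3).

The condition $p_k\to d_\mu$ holds for every start when the behavior chain is aperiodic, and the calculation of He et al. (2022) relies on it too. Appendix B removes it by applying (5) to cyclic classes. We have obtained the main result.

**Proposition 2.** *For every initial distribution and every $\eta>0$, the limit defining $f$ exists and $f=d_\pi$. Consequently, differential AETD has the matrix of on-policy differential TD,*

$$\boldsymbol A^{\rm ae}=\begin{bmatrix}\eta&0^\top\\ \Phi^\top d_\pi&\Phi^\top D_\pi(I-P_\pi)\Phi\end{bmatrix},$$

*and it is stable under the feature condition (1).*

### Comparing the two arguments

The original proof reverses a transition with Bayes' rule and passes to the limit through a chain of seven equalities to reach $f^\top=f^\top P_\pi$. A separate argument shows that the entries of $f$ sum to one. The existence of $f$ is assumed throughout.

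Equation (5) makes the time reversal, the equation for $f$, and the normalization unnecessary. It displays $m_t$ as an average of probability vectors, and what remains is the convergence of a time average, the same fact that makes the reward rate well defined. Both proofs use the uniqueness of $d_\pi$ and the on-policy inequality (3). Only the forward proof also establishes that the limit exists.

### Other averaging weights

The same identity applies to the traces $F_t=(1-g_t)\rho_{t-1}F_{t-1}+g_t$, $F_0=1$, of He et al. (2023), where $g_t\in[0,1]$ and $g_t\to0$. Set $g_0=1$. Unrolling replaces the weights $1/t$ in (5) by $g_k\prod_{j=k+1}^t(1-g_j)$ for $0\le k\le t$, and these sum to one.

Suppose both chains are aperiodic. Then there are $C<\infty$ and $\kappa\in(0,1)$ such that $\|p^\top P_\pi^n-d_\pi^\top\|_1\le C\kappa^n$ for every distribution $p$ (Levin & Peres, 2017, Theorem 4.9). Therefore

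$$\|m_t-d_\pi\|_1\le C\sum_{k=0}^tg_k\kappa^{t-k}\longrightarrow0 .$$

For such chains, this proves Lemma A.1 of He et al. (2023) without its existence hypothesis.

## 5 Conclusions and future work

The average emphatic trace turns the expected off-policy update into a time average along the target chain. This observation yields the stability theorem of He et al. (2022), including the existence of the limit in its statement. Like the original theorem, our result concerns the expected update. Convergence of the random iterates requires control of the fluctuations of the trace, which we have not addressed.

## A Proof of Proposition 1

He et al. (2022), following S. Zhang, Zhang, and Maguluri (2021), bound the cross term through several norms and then minimize over the unit sphere. The standard completion of the square suffices. Let $c^\top\doteq d_\mu^\top(2I-P_\pi)\Phi$ and $u=[\bar R,\theta^\top]^\top$. Since $\|\Delta\theta+\bar Rc\|_2^2\ge0$,

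$$u^\top\boldsymbol A^{\rm diff}u\;\ge\;\eta\bar R^2+\bar R\,c^\top\theta+\Delta\|\theta\|_2^2\;\ge\;\Big(\eta-\frac{\|c\|_2^2}{2\Delta}\Big)\bar R^2+\frac\Delta2\|\theta\|_2^2 .$$

Any $\eta\ge\frac\Delta2+\frac{\|c\|_2^2}{2\Delta}$ gives the claim. □

Proposition 1 concerns $\boldsymbol A^{\rm diff}$ as printed by He et al. (2022). The matrix $\boldsymbol A(d_\mu)$ of the unweighted update has an additional factor $\eta$ in its upper right block, and the proposition does not extend to it. For example, take three states on a cycle with scalar features $(-1,0,3)$. Let $\pi$ always advance, and let $\mu$ advance with probabilities $(\frac1{50},\frac1{50},1)$ and otherwise stay. Then $d_\mu=(50,50,1)^\top/101$ and $\Delta=62/101>0$. However, $\det\boldsymbol A(d_\mu)=\eta\,(62\cdot101-196\cdot47)/101^2<0$ for every $\eta>0$.

## B Proposition 2 for periodic behavior chains

Let the behavior chain have period $\ell$. Let $\mathcal C(s)$ be the cyclic class containing $s$, and put $c_t(s)\doteq\ell\,\mathbb P_\mu(S_t\in\mathcal C(s))$. We use the convergence theorem for finite irreducible chains (Norris, 1997, Section 1.8): every transition moves to the next cyclic class, and

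$$p_t(s)=c_t(s)\,d_\mu(s)+o(1).$$

Every possible transition under $\pi$ is also possible under $\mu$. Hence $c_k(x)=c_t(s)$ whenever $[P_\pi^{t-k}]_{xs}>0$. Replace $p_k(x)$ by $c_k(x)d_\mu(x)$ in (5), bounding the error as in (7). The factor $c_t(s)$ comes out of the sum, and (6) gives

$$m_t(s)=c_t(s)\,q_t(s)+o(1)=c_t(s)\,d_\pi(s)+o(1).$$

The sequence $c_t(s)$ is periodic in $t$ and positive whenever $p_t(s)>0$, so it is bounded away from zero along those times. Dividing the two displays gives $m_t(s)/p_t(s)\to d_\pi(s)/d_\mu(s)$. Thus $f=d_\pi$, and stability follows from (3). □
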